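# Settling Time of the Normalized LMS Algorithm with Input-Dependent Gains and Independent Gaussian Data: A Threshold at $n-1$ Unstable Steps

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The normalized least mean square (NLMS) algorithm with $n$ weights is stable for gains in $(0,2)$, but its worst-case settling time is linear in the eigenvalue spread $\kappa$. We let the gain depend on past and present inputs and ask what is gained by leaving the stable range $j$ times. The data are independent and Gaussian, and the accuracy and $n\ge4$ are fixed. If all but $j$ gains lie in $[0,2]$, the best worst-case settling time is $\kappa^{1/2+o(1)}$ for every $j\le n-2$ and $\Theta(\log\kappa)$ for every $j\ge n-1$. If the range is $[0,b]$ with $1\le b<2$, the same holds except that the exponent is $1$ for $j\le n-3$. The logarithmic rule ends with a misadjustment bounded in terms of $n$ alone. It has a large overshoot, which we prove to be unavoidable.**

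## I. Introduction

The NLMS algorithm differs from the LMS only in that its scalar gain is computed from the input. Tarrab and Feuer [1] analyzed it for independent Gaussian data. They proved mean square convergence for a constant normalized gain $0<\beta<2$ and, in two special cases, found the fastest convergence at or near $\beta=1$. With one dominant eigenvalue the NLMS was much faster than the LMS, although its speed and its misadjustment both worsened as the eigenvalue spread $\kappa$ grew.

We ask how much more can be obtained by computing the gain from the inputs, and how often the stability condition must be violated to obtain it. With $n$ weights and the stable range taken to be $[0,2]$, the first $n-2$ violations improve the best worst-case settling time by at most a logarithmic factor. One further violation reduces it from about $\sqrt\kappa$ to $\log\kappa$. The obstruction at $n-2$ is the case of one dominant eigenvalue studied in [1].

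The constant-gain analysis has been refined in [2], [3], and for the related randomized Kaczmarz method in [4]. Other normalizations of the current input are studied in [5], and gain schedules in [2], [6]. The published worst-case guarantees known to us for such scalar gains are linear in $\kappa$. Momentum gives a square-root dependence [7] and recursive least squares removes the dependence, but both change the direction of the update.

The closest earlier results concern deterministic steepest descent. It terminates if the step sizes run through the reciprocals of the eigenvalues (see, e.g., [8]). Oymak [9] showed that alternating one unstable step with several stable ones gives a logarithmic dependence on $\kappa$ when the eigenvalues form two tight clusters. We borrow this alternation. Those arguments use a fixed splitting into fast and slow subspaces, whereas each NLMS step is a new random rank-one update. Our construction covers every spectrum and includes measurement noise.

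Three other ideas have known sources. The use of reflections to gain a square root, and the corresponding lower bound, are analogous to Grover's search [10] and the hybrid argument of [11]. Our noise analysis uses the LMS energy inequality of [12]. The overshoot is an instance of the peaking phenomenon of control theory [13].

Section II defines the problem and states the main result. Section III constructs the gain rules, and Section IV proves the lower bounds through two special cases. Section V gives the conclusions.

## II. The NLMS Algorithm with Input-Dependent Gains

Given inputs $X_k\in\mathbb R^n$ and desired responses $d_k$, the algorithm is

$$W_{k+1}=W_k+\mu_k(d_k-X_k^TW_k)X_k,\qquad \mu_k=\beta_k/|X_k|^2. \tag{2.1}$$

Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the operator norm. We call $\beta_k$ the gain. Throughout, $n\ge4$ and $0<\delta\le1/4$. The letters $C,c$ denote positive absolute constants that may change from line to line.

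*Assumption 1:* The pairs $(X_k,d_k)$ are independent, identically distributed, zero mean and Gaussian. The matrix $R=E\{X_kX_k^T\}$ is positive definite, with $\lambda_{\max}/\lambda_{\min}\le\kappa$.

*Assumption 2:* Each $\beta_k$ is a measurable function of $X_0,\dots,X_k$. This *gain rule* may be designed using $n$, $\kappa$ and $\delta$, but not $R$.

Let $W^*$ be the Wiener solution, $V_k=W_k-W^*$, and $e_k^*=d_k-X_k^TW^*$. The $e_k^*$ are independent of one another and of the inputs, and have variance $\epsilon^*$. We have

$$V_{k+1}=A_kV_k+\mu_ke_k^*X_k,\qquad A_k=I-\mu_kX_kX_k^T. \tag{2.2}$$

Note that $\|A_k\|\le1$ exactly when $0\le\beta_k\le2$. Put $\Phi_k=A_{k-1}\cdots A_0$. For a fixed $V_0$, the excess mean square error (mse) at time $N$ is

$$E\{V_N^TRV_N\}=E\{V_0^T\Phi_N^TR\Phi_NV_0\}+M_N\epsilon^*. \tag{2.3}$$

The *misadjustment* $M_N$ is the value of the left side when $V_0=0$ and $\epsilon^*=1$.

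Consider the rules that, on every realization, use at most $j$ gains outside $[0,b]$. The *settling time* $\tau(j,b)$ is the least $N$ for which one such rule achieves

$$E\|\Phi_N\|^2\le\delta \tag{2.4}$$

for every $R$ allowed by Assumption 1.

*Theorem 2.1:* Fix $n\ge4$, $0<\delta\le1/4$ and $1\le b\le2$. Under Assumptions 1 and 2, $\tau(j,b)$ has the following order as $\kappa\to\infty$, up to factors depending only on $n,\delta,b$.

| Gains allowed outside $[0,b]$ | $1\le b<2$ | $b=2$ |
|---|---|---|
| $0\le j\le n-4$ | $\kappa$ | $\sqrt\kappa$ |
| $j=n-3$ | between $\kappa/\log\kappa$ and $\kappa$ | $\sqrt\kappa$ |
| $j=n-2$ | between $\sqrt\kappa$ and $\sqrt\kappa\log\kappa$ | between $\sqrt\kappa/\log\kappa$ and $\sqrt\kappa$ |
| $n-1\le j\le\infty$ | $\log\kappa$ | $\log\kappa$ |

The factors in the upper bounds are polynomial in $n$. The lower bounds hold even if the rule knows $R$.

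## III. Convergence of Three Gain Rules

Each rule has a deadline $N$ and a failure tolerance $\zeta$. It gives gain zero to the first $N_0=\lceil C(n+\log(1/\zeta))\rceil$ inputs and forms their sample correlation matrix $\hat R$. If the spread of $\hat R$ exceeds $4\kappa$, all later gains are zero too.

Otherwise we rotate coordinates and scale the inputs by $(\operatorname{tr}\hat R)^{-1/2}$, scaling the weights inversely. This leaves the gains, $\|\Phi_k\|$ and the mse unchanged. It turns $\hat R$ into $\Lambda=\operatorname{diag}(\lambda_i)$, with the $\lambda_i$ in decreasing order and

$$\operatorname{tr}\Lambda=1,\qquad \lambda_1\ge1/n,\qquad \lambda_n\ge1/(4n\kappa). \tag{3.1}$$

Write $Z=\Lambda^{-1/2}X$, so that $|X|\le|Z|$, and let $\mathbf e_i$ be the coordinate vectors.

With probability at least $1-2e^{-t^2/2}$, all singular values of an $N_0\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt{N_0}$ [14, Theorem II.13]. Hence, except with probability $\zeta/2$, the spread test is passed and, given $\hat R$, the later vectors $Z$ are independent with

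$$Z\sim\mathcal N(0,\Sigma),\qquad \tfrac12I\preceq\Sigma\preceq2I. \tag{3.2}$$

The rule then repeatedly waits for an input that passes a test determined by the past. Rejected inputs get gain zero, as do all inputs after the rule finishes. Test probabilities below are conditional on the past and assume (3.2). Set $K=200$.

*Observation 1* (proved in Appendix I):

a) For $G\succeq0$ and $t>0$,
$$P\{Z^TGZ<t\operatorname{tr}G\}\le\sqrt{2et},\qquad P\{Z^TGZ>K\operatorname{tr}G\}\le2/K.$$

b) For at most three orthonormal vectors $f_i$ and intervals in $[0,2]$ of lengths $\ell_i$, the probability that each $f_i^TZ$ lies in its interval, $|Z|^2\le Kn$ and $|X|^2\le K$ is at least $c\prod_i\ell_i$.

*Observation 2:* Suppose a rule finishes after at most $J$ accepted inputs, and every test is passed with probability at least $p$. Take

$$N=N_0+\lceil8(J+\log(2/\zeta))/p\rceil. \tag{3.3}$$

Say that the rule *fails* if (3.2) is false or the rule is unfinished at time $N$. By the Chernoff bound, it fails with probability at most $\zeta$.

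Call a step *quiet* if $|Z|^2\le Kn$ and $0\le\mu\le\bar\mu=1/(Kn)$. Its gain lies in $[0,1]$. Quiet steps can drive any one vector in a certain cone to zero at a rate independent of $\kappa$.

*Lemma 3.1:* Let $v\ne0$, and suppose that $u=\Lambda^{-1/2}v$ satisfies

$$|u|\le3K\sqrt n\,|u_1|. \tag{3.4}$$

There is a test, passed with probability at least $c/\sqrt n$, and a quiet step $A$ on the accepted input, such that $u'=\Lambda^{-1/2}Av$ satisfies (3.4) and

$$|u'|^2\le(1-\alpha/8)|u|^2,\qquad \alpha=1/(72K^3n^3).$$

*Proof:* Let $\rho=|u|/|u_1|$ and $f=\operatorname{sign}(u_1)\mathbf e_1$. Let $g$ be the unit vector along $u-u_1\mathbf e_1$, and $l$ the unit vector along the part of $\Lambda u$ orthogonal to $f$ and $g$. The test is

$$\frac1{8\rho}\le f^TZ\le\frac1{4\rho},\quad 1\le g^TZ\le2,\quad 0\le l^TZ\le1,\quad |Z|^2\le Kn.$$

Here and below, a condition involving an undefined unit vector is omitted. Observation 1b gives the probability.

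The coefficients of $\Lambda u$ along $f,g,l$ are nonnegative, so

$$Z^T\Lambda u\ge\frac{\lambda_1|u_1|}{8\rho}\ge\frac{|u|}{8n\rho^2}.$$

Choose $\mu=\alpha|u|/(Z^T\Lambda u)$. Then $\mu\le8n\rho^2\alpha\le\bar\mu$ and $u'=u-\alpha|u|Z$. Also $\alpha|Z|^2\le1/8$ and

$$Z^Tu/|u|\ge\tfrac18\rho^{-2}+(1-\rho^{-2})^{1/2}\ge\tfrac18. \tag{3.5}$$

Expanding $|u'|^2$ gives the stated decrease.

To check (3.4), note that $|u'_1|\ge(1-\alpha/4)|u_1|$. If $\rho<2$, the new ratio is therefore at most $3$. If $\rho\ge2$, the left side of (3.5) is at least $\sqrt3/2$. Then $|u'|\le(1-\alpha/2)|u|$, and the ratio decreases. ∎

We now split one very large step along $X$ into a useful step in another direction and an unwanted part. The unwanted part lies in the cone (3.4), so it can be removed afterward.

*Proposition 3.1:* There is a rule with at most $n-1$ gains outside $[0,1]$ and with $N\le Cn^6\log(\kappa/\delta)$ such that, under Assumption 1,

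$$E\|\Phi_N\|^2\le\delta,\qquad M_N\le(Cn)^{2n}.$$

On every realization, $\|\Phi_k\|\le Cn\sqrt\kappa$ for all $k\le N$.

*Proof:* Put

$$L=\log(n\kappa/\delta),\qquad B=10K^2n^2\kappa,\qquad \eta=\delta B^{-n}/4.$$

The rule works in stages. It keeps matrices $\Psi_i$, starting with $\Psi_0=I$, and finishes when $\Psi_i=0$. In stage $i$ write $\Psi=\Psi_{i-1}$ and $\Pi=\Psi\Psi^T$. Parts 1–3 describe a stage, and parts 4–6 give the estimates.

*1) The large step.* Wait for an input with

$$|Z|^2\le Kn,\qquad Z_1^2\ge1/K,\qquad X^T\Pi X\ge\operatorname{tr}(\Lambda\Pi)/K,$$

where $Z_1$ is the first entry of $Z$. By Observation 1a this has probability at least $1/2$. Define

$$h=\frac{\Pi X}{X^T\Pi X}.$$

With $G=\Lambda^{1/2}\Pi\Lambda^{1/2}$,

$$|\Lambda^{1/2}h|^2=\frac{|GZ|^2}{(Z^TGZ)^2}\le\frac{\operatorname{tr}G}{Z^TGZ}\le K. \tag{3.6}$$

In stage 1 use $\beta=1$, so that $\mu X=h$. In later stages use $\mu=2|\Lambda^{-1/2}h|/|Z_1|$. Set $v=\mu X-h$ and $u=\Lambda^{-1/2}v$.

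In stage 1, $v=0$. In later stages $|u_1|\ge\mu|Z_1|/2$ and $|u|\le3\mu|Z|/2$, so (3.4) holds. In both cases (3.1) gives

$$|v|\le|u|\le6Kn\sqrt\kappa\,|h|. \tag{3.7}$$

By (3.1) and (3.6), $|h|\le2\sqrt{Kn\kappa}$, and $\mu\le8Kn\kappa$ after stage 1. Thus $|X|$, $\mu|X|$, $|u|$ and the norm of $A=I-\mu XX^T$ are all at most $B$.

*2) Steering.* Apply Lemma 3.1 to $v$ and its successive images until $|u|\le\eta$. This takes at most $1+16\alpha^{-1}\log(B/\eta)\le Cn^4L$ accepted inputs.

*3) Cleaning.* This part removes the noise accumulated during steering. Take $V_0=0$ and $\epsilon^*=1$, and let $\bar E$ average over the noise with all inputs held fixed. The second moments so obtained are functions of past inputs, so the rule can compute them.

Let $V$ be the weight error just before the large step. Put $\nu=e^*-X^TV$ and $a=V+h\nu$. During the rest of the stage,

$$V_k=a+D_k+v_k\nu. \tag{3.8}$$

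Here $v_k$ is the current image of $v$, while $D_k$ starts at zero and obeys

$$D_{k+1}=D_k+\mu_kX_k(\xi_k-X_k^TD_k),\qquad \xi_k=e_k^*-X_k^Ta.$$

When $0\le\beta_k\le1$, expanding the square gives the energy inequality of [12],

$$|D_{k+1}|^2\le|D_k|^2+\mu_k[\xi_k^2-(X_k^TD_k)^2].$$

Let $S_k=\bar E\{D_kD_k^T\}$ and $\sigma^2=1+Kn\,\bar E\{a^T\Lambda a\}$. At a quiet step $\bar E\xi_k^2\le\sigma^2$, and so

$$\operatorname{tr}S_{k+1}\le\operatorname{tr}S_k+\mu_k(\sigma^2-X_k^TS_kX_k). \tag{3.9}$$

After steering, repeat the following as long as $\operatorname{tr}(\Lambda S_k)>2K\sigma^2$. Wait for an input with $|Z|^2\le Kn$ and $X^TS_kX\ge\operatorname{tr}(\Lambda S_k)/K$, and use $\mu=\bar\mu$. This test has probability at least $1/2$.

By (3.9), each cleaning step lowers $\operatorname{tr}S_k$ by at least $\bar\mu\sigma^2$, and each steering step raised it by at most that amount. There are therefore no more cleaning steps than steering steps.

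Let $\Gamma$ be the product of the matrices $A_k$ in parts 2 and 3. Then $\|\Gamma\|\le1$ and $|\Gamma v|\le\eta$. End the stage by setting

$$\Psi_i=\Gamma(I-hX^T)\Psi.$$

*4) The transient.* The unit vector $q=\Psi^TX/|\Psi^TX|$ lies in the row space of $\Psi$, and

$$(I-hX^T)\Psi=\Psi(I-qq^T).$$

By induction, $\|\Psi_i\|\le1$ and $\operatorname{rank}\Psi_i\le n-i$. There are thus at most $n$ stages. Only the large steps of stages $2,\dots,n$ can have gains outside $[0,1]$.

Let $\Delta_i$ be the true transition matrix at the end of stage $i$ minus $\Psi_i$. Since $A=I-hX^T-vX^T$,

$$\Delta_i=\Gamma A\Delta_{i-1}-(\Gamma v)X^T\Psi.$$

Consequently

$$\|\Delta_i\|\le B\|\Delta_{i-1}\|+B\eta,\qquad \|\Delta_i\|\le2B^i\eta\le\delta/2. \tag{3.10}$$

When the rule finishes, $\|\Phi_k\|\le\delta/2$.

Moreover, $|h|\,|\Psi^TX|=|\Psi q|\le1$. Hence (3.7) gives, throughout stage $i$,

$$\|\Phi_k\|\le B\|\Delta_{i-1}\|+1+|v|\,|\Psi^TX|\le2+6Kn\sqrt\kappa. \tag{3.11}$$

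*5) The noise.* Let $m_i=\bar E\{V_k^T\Lambda V_k\}$ at the end of stage $i$, with $m_0=0$. Then $\bar E\nu^2\le1+Knm_{i-1}$. By (3.6),

$$\bar E\{a^T\Lambda a\}\le2m_{i-1}+2K(1+Knm_{i-1}).$$

Equation (3.8) and the stopping condition in part 3 give

$$m_i\le3\left(\bar E\{a^T\Lambda a\}+2K\sigma^2+\eta^2\bar E\nu^2\right)\le Cn^2(1+m_{i-1}).$$

Thus $m_i\le(Cn)^{2n}$ for all $i\le n$. Under (3.2), the correlation matrix of the scaled inputs is at most $2\Lambda$. Runs without failure therefore contribute at most $2(Cn)^{2n}$ to $M_N$.

*6) The deadline.* Apply Observation 2 with $J\le Cn^5L$, $p=c/\sqrt n$ and $\zeta=e^{-C_1nL}$, where $C_1$ is a large absolute constant. This gives

$$N\le Cn^{11/2}L\le Cn^6\log(\kappa/\delta).$$

By (3.11), failure contributes at most $Cn^2\kappa\zeta\le\delta/2$ to $E\|\Phi_N\|^2$.

On every run, at most $J$ noise terms enter. Each has a coefficient of length at most $B$ and is later amplified by at most $B^{n-1}$. Hence $\bar E|V_N|^2\le JB^{2n}$ in the scaled coordinates.

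In the original coordinates, $\operatorname{tr}\hat R/\operatorname{tr}R$ is a convex combination of $\chi^2_{N_0}/N_0$ variables. For $N_0\ge8$, convexity gives $E(\operatorname{tr}R/\operatorname{tr}\hat R)^2\le4$. By the Cauchy–Schwarz inequality, failure contributes at most $2JB^{2n}\sqrt\zeta\le1$ to $M_N$. ∎

One large step can be saved by waiting for inputs whose dominant component is unusually small.

*Proposition 3.2:* Under Assumption 1, a rule with at most $n-2$ gains outside $[0,1]$ achieves (2.4) with $N\le Cn^6\sqrt\kappa\log(\kappa/\delta)$.

*Proof:* Keep the parameters of the preceding proof. Put

$$\Lambda'=\operatorname{diag}(\lambda_2,\lambda_2,\lambda_3,\dots,\lambda_n),\qquad \gamma=\sqrt{\lambda_2/\lambda_1}\ge\frac1{2\sqrt\kappa}.$$

Multiply the density of $Z'=\Lambda'^{-1/2}X$ by $\exp[-(1-\gamma^2)z_1^2/2]\le1$. The resulting measure has mass

$$[1+(1-\gamma^2)\Sigma_{11}/\gamma^2]^{-1/2}\ge\gamma/\sqrt2.$$

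After normalization it is Gaussian with inverse covariance

$$Q\Sigma^{-1}Q+(1-\gamma^2)\mathbf e_1\mathbf e_1^T,\qquad Q=\operatorname{diag}(\gamma,1,\dots,1),$$

which lies between $I/2$ and $2I$. So, after rescaling $\Lambda'$ to trace one, Lemma 3.1 holds for $\Lambda'$ and $Z'$ with test probability at least $c/\sqrt{n\kappa}$.

Apply $\beta=1$ to one input $X$, and choose a unit vector $v\perp X$ in the plane of $\mathbf e_1,\mathbf e_2$. A rotation in that plane takes $v$ to $\mathbf e_1$ and preserves $\Lambda'$. The lemma therefore applies to $v$, with $|u|\le\sqrt n$ initially. After at most $Cn^4L$ accepted inputs, it gives a product $\Gamma$ with $\|\Gamma\|\le1$ and $|\Gamma v|\le\eta$. Define

$$\Psi_2=\Gamma\left(I-XX^T/|X|^2-vv^T\right).$$

This matrix has norm at most one and rank at most $n-2$, and it is within $\eta$ of the true transition matrix.

Now run stages $3,\dots,n$ of Proposition 3.1, omitting the cleaning. Estimates (3.10) and (3.11) still hold. Observation 2 with $p=c/\sqrt{n\kappa}$ completes the proof. ∎

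The third rule never leaves $[0,2]$. It uses reflections ($\beta=2$) to turn an error toward the strongly excited directions, and then shortens it by a projection ($\beta=1$).

*Proposition 3.3:* Under Assumption 1, a rule with all gains in $\{0,1,2\}$ achieves (2.4) with $N\le Cn^8\sqrt\kappa\log(1/\delta)$.

*Proof:* We first describe a round that shortens a given unit vector $v_0$. Let $v$ be its image under the reflections made so far, so $|v|=1$. Put $u=\Lambda^{-1/2}v$ and $w=|\Lambda u|$, with initial values $u_0$ and $w_0$. Note that

$$1/|u_0|\le w_0\le1,\qquad |u_0|\le2\sqrt{n\kappa}.$$

The vector $u$ will follow the moving point $(1-s)u_0$ as $s$ increases from $0$ to $1/2$. Define

$$y=u-(1-s)u_0,\qquad \rho=(w_0^2+s)^{1/2},\qquad H=(18Kn/c_1)^2,$$

where $c_1\le1$ is a small absolute constant. We maintain $|y|\le H\rho$.

This condition bounds $w$ from both sides. With $D=|v-v_0|$ we have $|w-w_0|\le D$ and

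$$y^T\Lambda u=s+(1-s)D^2/2,\qquad y^T\Lambda u_0=s-D^2/2. \tag{3.12}$$

The second identity gives $D^2\le2s+2H\rho w_0\le4H\rho^2$, and hence $w\le3\sqrt H\rho$. The first gives $s+D^2/4\le H\rho w$. Therefore

$$\rho^2\le2w^2+2D^2+s\le6\sqrt H\rho w+8H\rho w,$$

and so

$$\rho/(14H)\le w\le3\sqrt H\rho. \tag{3.13}$$

Start with $s=0$. Increase $s$ continuously until either $|y|=H\rho$ or $s=1/2$.

If $s<1/2$, let $f=y/|y|$, and let $l$ be the unit vector along the part of $\Lambda u$ orthogonal to $f$. Wait for an input with

$$f^TZ\in[1,2],\quad l^TZ\in[1,2],\quad |Z|^2\le Kn,\quad c_1\le|X|^2\le K.$$

For small enough $c_1$, the two parts of Observation 1 show that this has probability at least $c$. By (3.12), $f^T\Lambda u\ge0$, so $w\le Z^T\Lambda u\le3w$.

Apply $\beta=2$. This replaces $y$ by $y-tZ$, where

$$t=\frac{2Z^T\Lambda u}{|X|^2}\in\left[\frac{2w}K,\frac{6w}{c_1}\right].$$

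By (3.13) and the choice of $H$, $t|Z|^2\le H\rho=|y|$. Hence $|y-tZ|^2\le|y|^2-t|y|$, and $|y|$ decreases by at least $t/2\ge\rho/(14KH)$.

Now increase $s$ again and repeat. As $s$ increases, $|y|$ changes at speed at most $|u_0|$, and $\rho$ increases. Unless $s$ reaches $1/2$, it therefore advances by at least $\gamma\rho$, where $\gamma=1/(14KH|u_0|)\le\rho$. This raises $\rho$ by at least $\gamma/3$. Since $\rho^2\le3/2$, we reach $s=1/2$ after at most $C/\gamma\le Cn^{5/2}\sqrt\kappa$ reflections.

At that point (3.13) gives $w\ge1/(20H)$. Wait for an input with $Z^T\Lambda u/w\in[1,2]$ and $|X|^2\le K$, and apply $\beta=1$. This ends the round with

$$|v|^2\le1-w^2/K\le1-c/n^4.$$

Treat the $n$ columns of $\Phi_k$ in turn, starting each round from the current column divided by its length. After at most $Cn^4\log(2n/\delta)$ rounds, that column has squared length at most $\delta/(2n)$. No step lengthens any column. Thus $\|\Phi_k\|^2\le\delta/2$ at the finish, and $\|\Phi_k\|\le1$ always. Apply Observation 2 with $p=c$, $\zeta=\delta/2$ and $J\le Cn^{15/2}\sqrt\kappa\log(2n/\delta)$. ∎

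## IV. Performance Limits and Comparison with the NLMS

Two families of correlation matrices supply all the lower bounds. In this section the inputs are not rescaled, and the rule may know $R$.

### A. Case 1: One, Two or Three Dominant Eigenvalues

Let $R$ have $r\in\{1,2,3\}$ eigenvalues equal to $\kappa\ge4n$ and the others equal to one. Write $X_k=(\sqrt\kappa\,y_k,z_k)$, with independent standard Gaussian $y_k\in\mathbb R^r$ and $z_k\in\mathbb R^{n-r}$. Put $\theta_k=|z_k|/|X_k|$ and $a=\sqrt{n/\kappa}$. Appendix II shows that

$$E\theta_k\le\begin{cases}Ca\log(1/a),&r=1\\ Ca,&r=2,3,\end{cases}\qquad E\theta_k^2\le\begin{cases}Ca,&r=1\\ Ca^2\log(1/a),&r=2\\ Ca^2,&r=3.\end{cases} \tag{4.1}$$

*Proposition 4.1:* In this case, suppose that (2.4) holds and that at most $n-r-1$ gains lie outside $[0,b]$, where $1\le b\le2$. Then

$$N\ge\max\left\{\frac1{4E\theta_0},\ \frac{2-b}{4b\,E\theta_0^2}\right\}. \tag{4.2}$$

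This holds even if the gains depend on future inputs.

*Proof:* Fix a realization. Replace every gain outside $[0,b]$ by zero, and call the resulting gains and products $\beta_k^0$ and $\Phi_k^0$. Each replacement changes the final product by a matrix of rank at most one. Hence

$$\operatorname{rank}(\Phi_N-\Phi_N^0)\le n-r-1.$$

The eigenspace of $R$ for the eigenvalue one has dimension $n-r$. It therefore contains a unit vector $v$ with $\Phi_Nv=\Phi_N^0v$.

Put $v_k=\Phi_k^0v$ and $s_k=X_k^Tv_k/|X_k|$. Since $|X_k^Tv|/|X_k|\le\theta_k$,

$$\|\Phi_N\|\ge v^Tv_N\ge1-\sum_{k<N}\beta_k^0|s_k|\theta_k. \tag{4.3}$$

We also have

$$|v_{k+1}|^2=|v_k|^2-\beta_k^0(2-\beta_k^0)s_k^2.$$

Thus $|s_k|\le1$, and the sum in (4.3) is at most $2\sum\theta_k$. For $b<2$, the same identity gives $\sum(\beta_k^0s_k)^2\le b/(2-b)$. The sum in (4.3) is then also at most

$$\left[\frac b{2-b}\sum_{k<N}\theta_k^2\right]^{1/2}.$$

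By (2.4), $E\|\Phi_N\|\le1/2$. Taking expectations, with Jensen's inequality for the second bound, gives (4.2). ∎

### B. Case 2: One Small Eigenvalue

Let $R=\operatorname{diag}(\kappa,\dots,\kappa,1)$, $V_0=\mathbf e_n$ and $\epsilon^*=0$. The initial excess mse is one. The next bound covers every causal update along the input, including gains that depend on the errors.

*Proposition 4.2:* In this case, let $V_{k+1}=V_k-t_kX_k$, where $t_k$ is any measurable function of $X_0,\dots,X_k$. If $E|V_N|^2\le\delta\le1/4$, then

$$N\ge\frac{n-3}2\log\frac\kappa{16\delta} \tag{4.4}$$

and

$$\max_{k\le N}E\{V_k^TRV_k\}\ge\frac{\kappa^2}{16\,[1+N/(n-3)]^2}. \tag{4.5}$$

*Proof:* Put $r=n-1$ and write $X_k=(\sqrt\kappa\,y_k,z_k)$ with $y_k\in\mathbb R^r$. Let $u_k$ consist of the first $r$ entries of $V_k$. Set $f_k=E|u_k|^2$ and $\hat y_k=y_k/|y_k|$.

A step changes only the component of $u_k$ along $\hat y_k$. This direction is uniform on the sphere and independent of $u_k$. Therefore

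$$f_{k+1}\ge(1-1/r)f_k,\qquad f_k\le\delta(1-1/r)^{-(N-k)}. \tag{4.6}$$

For the same reason,

$$\kappa t_k^2|y_k|^2=(\hat y_k^Tu_{k+1}-\hat y_k^Tu_k)^2\le2(|u_{k+1}|^2-|u_k|^2)+4(\hat y_k^Tu_k)^2.$$

Taking expectations and summing gives

$$\kappa\sum_{k<N}E\{t_k^2|y_k|^2\}\le2f_N+\frac4r\sum_{k<N}f_k. \tag{4.7}$$

The last entry of $V_N$ is $1-\sum t_kz_k$, and its mean is at most $1/2$. Also $E\{z_k^2/|y_k|^2\}=1/(n-3)$, by the inverse chi-square moment in [1, Appendix I]. With $x=N/(n-3)$, the Cauchy–Schwarz inequality gives

$$\tfrac14\le x\sum_{k<N}E\{t_k^2|y_k|^2\}.$$

Combining this with (4.7),

$$\kappa\le4x\left(2f_N+\frac4r\sum_{k<N}f_k\right). \tag{4.8}$$

By (4.6), the expression in parentheses is at most $4\delta(1-1/r)^{-N}\le4\delta e^x$. Thus $\kappa\le16\delta xe^x\le16\delta e^{2x}$, which is (4.4).

The same expression is at most $4(1+x)\max_kf_k$. Since $E\{V_k^TRV_k\}\ge\kappa f_k$, (4.5) follows. ∎

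### C. Comparison

*Proof of Theorem 2.1:* For the NLMS with $\beta=1$ and no noise, the proof of [1, Proposition 3.1] gives

$$E|V_{k+1}|^2\le\left[1-\frac{\lambda_{\min}}{2\lambda_{\max}+\operatorname{tr}R}\right]E|V_k|^2.$$

Summing over the columns of $\Phi_N$ shows that $N=\lceil(n+2)\kappa\log(n/\delta)\rceil$ achieves (2.4). This gives the upper bounds of order $\kappa$. The other upper bounds are Propositions 3.1–3.3.

The lower bounds in the first three rows follow from (4.1) and (4.2) with $r=3,2,1$, respectively. The last row follows from (4.4). ∎

*Remark 1:* Without noise, the excess mse at time $k$ is at most $\kappa\|\Phi_k\|^2$ times its initial value. The overshoot factor is therefore at most $\kappa$ for Proposition 3.3 and at most $Cn^2\kappa^2$ for Proposition 3.1. For fixed $n$ and $\delta$, (4.5) shows that the first is optimal in order for its settling time. The second is optimal up to a factor of order $\log^2\kappa$.

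*Remark 2:* Take $\delta=1/(4\kappa)$ in Proposition 3.1 and restart the rule every $N$ steps. By (2.3), each period multiplies the excess mse by at most $1/4$ and adds $M_N\epsilon^*$. The steady-state misadjustment at the ends of the periods is then bounded independently of $\kappa$. Each period has length $O(n^6\log2\kappa)$ and contains at most $n-1$ gains outside $[0,1]$. The misadjustment bound does not apply inside a period.

## V. Conclusion

For independent Gaussian data, fixed $n\ge4$ and gains computed from the inputs, we have found the exponent of $\kappa$ in the best worst-case settling time for every number of violations of the stability condition. If the gains stay in $[0,b]$ with $1\le b<2$, no rule improves the order attained by the ordinary NLMS. Admitting the endpoint $\beta=2$ gives a square root. Logarithmic settling becomes possible exactly when $n-1$ gains may leave the stable range, and it can be combined with a final misadjustment that does not grow with $\kappa$.

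The rules establish what a scalar gain can do and are not offered as practical filters. They store matrices, assume exact arithmetic and reject most inputs. Three entries of Theorem 2.1 retain a logarithmic gap, and we have not optimized the dependence on $n$, which is large in the misadjustment bound. Inputs correlated in time, including those from a tapped delay line, are not covered.

## Appendix I

We prove Observation 1.

For part a, assume $G\ne0$. The variable $Z^TGZ$ is a nonnegative combination of independent $\chi_1^2$ variables. By (3.2), its mean $m$ lies between $\frac12\operatorname{tr}G$ and $2\operatorname{tr}G$. Markov's inequality gives the upper tail. For $s>0$,

$$E\exp(-sZ^TGZ)\le(1+2sm)^{-1/2}.$$

Taking $s=1/(2t\operatorname{tr}G)$, we obtain

$$P\{Z^TGZ<t\operatorname{tr}G\}\le e^{1/2}\left(1+\frac1{2t}\right)^{-1/2}\le\sqrt{2et}. \tag{I.1}$$

For part b, let $F$ have columns $f_i$ and put $\xi=F^TZ$. This vector has dimension at most three and covariance between $I/2$ and $2I$. Its density is therefore at least $c$ on the prescribed box.

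Given a value of $\xi$ in that box, $Z$ has covariance at most $2I$ and mean $\Sigma F(F^T\Sigma F)^{-1}\xi$. The squared length of this mean is at most

$$2\xi^T(F^T\Sigma F)^{-1}\xi\le4|\xi|^2\le48.$$

Hence, for every $G\succeq0$,

$$E\{Z^TGZ\mid\xi\}\le50\operatorname{tr}G. \tag{I.2}$$

Take $G=I$ and $G=\Lambda$. By Markov's inequality, each of the conditions $|Z|^2\le Kn$ and $|X|^2\le K$ fails with conditional probability at most $1/4$. This proves part b.

## Appendix II

We prove (4.1). The event $\theta_k>t$ implies $|y_k|<|z_k|/(t\sqrt\kappa)$. For $r\le3$, the density of $y_k$ is bounded by an absolute constant and $E|z_k|^r\le Cn^{r/2}$. Conditioning on $z_k$ gives

$$P\{\theta_k>t\}\le C(a/t)^r. \tag{II.1}$$

Since $\theta_k\le1$, for $p=1,2$ we have

$$E\theta_k^p\le a^p+Ca^r\int_a^1t^{p-r-1}\,dt. \tag{II.2}$$

Evaluating the integral and using $a\le1/2$ gives (4.1).
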